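# Automatic Covariate Balancing from One Tangent Inequality: A Short Proof for Generalized Riesz Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weights fitted to approximate a Riesz representer often balance covariates without being constrained to do so. The automatic covariate balancing theorem of Kato (2026a) makes this precise for Bregman losses paired with compatible links: the fitted weights balance each feature up to a tolerance set by the penalty, and they have the smallest loss among weights that do so. We derive both conclusions from one inequality, which says that the convex generator lies above its tangent at the fitted weights. The proof uses no Lagrangian, convex conjugate, subdifferential calculus, or duality theorem, and it does not differentiate the empirical risk or the link. It treats all $\ell_a$-penalties at once, covers signed weights, and shows that the optimal weights are unique.

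## 1 Introduction

Debiased estimators of treatment effects, marginal effects, and means under covariate shift weight regression residuals by a function called the Riesz representer (Chernozhukov et al., 2022). One can obtain these weights by minimizing an empirical risk, as in Riesz regression (Chernozhukov et al., 2021) and tailored loss minimization (Zhao, 2019). One can also select the least dispersed weights that balance given features, as in entropy balancing (Hainmueller, 2012) and stable balancing weights (Zubizarreta, 2015).

Kato (2026a) connects the two approaches through generalized Riesz regression, which fits the representer under a Bregman divergence. The connection is Theorem 4.1 of that paper, on automatic covariate balancing. We regard it as the main theorem, since the orthogonalization result and the recommended loss–link pairs rest on it. The convergence rates in that paper are separate results, and we do not revisit them.

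The theorem has two conclusions: the fitted weights are balanced, and they are optimal among balanced weights. The original proof treats the $\ell_1$-penalty by Lagrangian duality. The shortest argument we know rewrites the risk with a convex conjugate, differentiates it, and reads balance from the Karush–Kuhn–Tucker (KKT) conditions (Kato, 2026a, Appendix J; Kato, 2026b). Optimality then takes a further step, which at its most elementary is a tangent inequality.

Our observation is that this last inequality already implies balance, so the preceding steps can be removed. Section 2 gives the setup. Section 3 states the theorem, proves it, and compares the proof with existing ones. Section 4 deduces automatic Neyman orthogonalization.

The ingredients are classical. Certifying optimality by a tangent underlies Bregman and information projections (Bregman, 1967; Csiszár, 1975). Our comparison of nearby coefficients is one half of the usual envelope argument (see Milgrom & Segal, 2002), followed by a limit along a segment as in Minty (1962). Our contribution is to arrange them so that one inequality proves the entire theorem. Appendix A discusses earlier work in more detail.

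## 2 Setup

We observe $W_i=(X_i,Y_i)$, $i=1,\dots,n$, with regressors $X_i\in\mathcal X$ and real outcomes $Y_i$. The balancing theorem is deterministic and holds for every sample.

### 2.1 Riesz Representer

Let $\gamma_0(x)=\mathbb E[Y\mid X=x]$, and let $m(W,\gamma)$ be linear in the function $\gamma$. The target is $\theta_0=\mathbb E[m(W,\gamma_0)]$. Its Riesz representer is the square-integrable function $\alpha_0$ satisfying $\mathbb E[m(W,\gamma)]=\mathbb E[\alpha_0(X)\gamma(X)]$ for all square-integrable $\gamma$.

### 2.2 Generalized Riesz Regression

Fix a generator $g\colon\mathcal A\to\mathbb R$, where $\mathcal A\subseteq\mathbb R$, and write $\partial g$ for its derivative. Let $\alpha_\beta\colon\mathcal X\to\mathcal A$ be a model indexed by $\beta\in\mathbb R^p$, or more generally by $\beta$ in an open subset of $\mathbb R^p$. For $\lambda\ge0$ and $a\ge1$, generalized Riesz regression minimizes

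$$
Q(\beta):=\frac1n\sum_{i=1}^n\Big(-g(\alpha_\beta(X_i))+\alpha_\beta(X_i)\,\partial g(\alpha_\beta(X_i))-m\big(W_i,(\partial g)\circ\alpha_\beta\big)\Big)+R(\beta),
$$

where $R(\beta):=\frac\lambda a\sum_{j=1}^p|\beta_j|^a$.

**Assumption 2.1 (Generator).** *For each $i$, the values $\alpha_\beta(X_i)$ lie in an interval $\mathcal A_i\subseteq\mathcal A$ on which $g$ is differentiable and strictly convex.*

The standing assumption of Kato (2026a, Section 3.1) is the case $\mathcal A_i=\mathcal A$. Letting the interval depend on $i$ also covers that paper's signed generators, which are convex on each of two branches.

**Assumption 2.2 (Compatible link).** *There are functions $h_1,\dots,h_p$ such that $(\partial g)\circ\alpha_\beta=\sum_{j=1}^p\beta_jh_j$ for all $\beta$.*

In the notation of Kato (2026a), $h_j(x)=\widetilde g(x,\phi_j(x))$ for basis functions $\phi_j$.

### 2.3 Examples

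Let $u=\sum_j\beta_jh_j(x)$ and $C\ge0$, and let $s=s(x)\in\{-1,1\}$ be a prescribed sign. The following pairs from Kato (2026a, Section 4.3) satisfy both assumptions.

- **Squared loss.** Here $g(\alpha)=(\alpha-C)^2$, $\alpha_\beta=C+u/2$, and $\mathcal A_i=\mathbb R$.
- **Unnormalized Kullback–Leibler loss.** Here $g(\alpha)=(|\alpha|-C)\log(|\alpha|-C)-|\alpha|$, $\alpha_\beta=s(C+e^{su})$, and $\mathcal A_i=\{\alpha:s(X_i)\alpha>C\}$.
- **Power loss.** For $\omega>0$ and $k=1+1/\omega$, we have $\partial g(\alpha)=k\operatorname{sign}(\alpha)\big((|\alpha|-C)^\omega-1\big)$ and $\alpha_\beta=s\big(C+(1+su/k)^{1/\omega}\big)$. The intervals are as in the preceding example, and $\beta$ ranges over an open set on which $1+su/k>0$.

**Notation.** For weights $w\in\mathcal A_1\times\dots\times\mathcal A_n$, define the loss and the imbalances by

$$
G(w):=\frac1n\sum_{i=1}^ng(w_i),\qquad
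\Delta_j(w):=\frac1n\sum_{i=1}^n\Big(w_ih_j(X_i)-m(W_i,h_j)\Big).
$$

We write $\Delta=(\Delta_1,\dots,\Delta_p)^\top$ and $w_\beta=(\alpha_\beta(X_i))_{i=1}^n$. The $j$th coordinate vector is $e_j$.

## 3 Automatic Covariate Balancing

### 3.1 Main Result

**Theorem 3.1 (Automatic covariate balancing; Kato, 2026a, Theorem 4.1).** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\widehat\beta$ be a global or local minimizer of $Q$. Put $\widehat w:=w_{\widehat\beta}$ and $\delta_j:=\lambda|\widehat\beta_j|^{a-1}$, with $\delta_j=\lambda$ when $a=1$. Then:*

*(i) $|\Delta_j(\widehat w)|\le\delta_j$ for $j=1,\dots,p$.*

*(ii) $\widehat w$ is the unique solution of*

$$
\min_{w\in\mathcal A_1\times\dots\times\mathcal A_n}G(w)\quad\text{subject to}\quad|\Delta_j(w)|\le\delta_j,\quad j=1,\dots,p. \tag{1}
$$

The competitors in (1) include every model $w_\beta$ that meets the constraints, as well as weights outside the model.

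*Proof.* By Assumption 2.2 and the linearity of $m$,

$$
Q(\beta)=\beta^\top\Delta(w_\beta)-G(w_\beta)+R(\beta). \tag{2}
$$

Also, $w_\beta$ is continuous in $\beta$. Indeed, $\partial g(\alpha_\beta(X_i))$ is linear in $\beta$, and $\partial g$, being strictly increasing on the interval $\mathcal A_i$, has a continuous inverse there.

On $\mathcal A_i$, the function $g$ lies above its tangent at $\widehat w_i$, whose slope is $\sum_j\widehat\beta_jh_j(X_i)$. Averaging over $i$ gives

$$
G(w)-G(\widehat w)\ \ge\ \widehat\beta^\top\big(\Delta(w)-\Delta(\widehat w)\big), \tag{3}
$$

with strict inequality unless $w=\widehat w$.

Fix $v\in\mathbb R^p$ and take $\beta=\widehat\beta-tv$ with $t>0$ small. By minimality, (2), and (3) with $w=w_\beta$,

$$
0\le Q(\beta)-Q(\widehat\beta)\le-t\,v^\top\Delta(w_\beta)+R(\beta)-R(\widehat\beta).
$$

Dividing by $t$ and letting $t\downarrow0$, we obtain

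$$
v^\top\Delta(\widehat w)\ \le\ \liminf_{t\downarrow0}\frac{R(\widehat\beta-tv)-R(\widehat\beta)}{t}. \tag{4}
$$

(i) Take $v=\pm e_j$. The numerator in (4) is at most $\frac\lambda a\big((|\widehat\beta_j|+t)^a-|\widehat\beta_j|^a\big)$. Hence $\pm\Delta_j(\widehat w)\le\delta_j$.

(ii) Take $v=\widehat\beta$. The numerator in (4) is $\big((1-t)^a-1\big)R(\widehat\beta)$. Hence, for every $w$ feasible in (1),

$$
\widehat\beta^\top\Delta(\widehat w)\ \le\ -aR(\widehat\beta)\ =\ -\sum_{j=1}^p|\widehat\beta_j|\,\delta_j\ \le\ \widehat\beta^\top\Delta(w). \tag{5}
$$

By (3), $G(w)>G(\widehat w)$ unless $w=\widehat w$, and $\widehat w$ is feasible by (i). $\square$

Taking $h_j=\phi_j$ gives Corollary 4.2 of Kato (2026a). Appendix B explains how we read the original statement, and Appendix C covers $0<a<1$.

**Remark (Equality of optimal values).** Setting $w=\widehat w$ in (5) gives $\widehat\beta^\top\Delta(\widehat w)=-aR(\widehat\beta)$. For $a=1$, equation (2) then yields $Q(\widehat\beta)=-G(\widehat w)$. Thus the absence of a duality gap, on which the original proof relies, follows from our argument.

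**Example (Average treatment effect).** Let $X=(D,Z)$ with binary treatment $D$, and let $m(W,\gamma)=\gamma(1,Z)-\gamma(0,Z)$. Use the Kullback–Leibler pair with $C=1$, $s=2D-1$, and $h_j=\phi_j(Z)$. This corresponds to the logistic propensity model $\pi(Z)=1/(1+e^u)$, and $m(W,h_j)=0$. For $a=1$, part (i) becomes

$$
\left|\frac1n\sum_{i=1}^n\left(\frac{D_i}{\widehat\pi(Z_i)}-\frac{1-D_i}{1-\widehat\pi(Z_i)}\right)\phi_j(Z_i)\right|\le\lambda .
$$

### 3.2 Comparison with Existing Proofs

**Proofs by duality.** Kato (2026a, Appendix B) takes $a=1$ and a twice differentiable $g$, forms the Lagrangian of (1), passes to the dual, and solves the inner minimization. Related results use Lagrange or Fenchel duality (Wang & Zubizarreta, 2020; Ben-Michael et al., 2021; Hines & Miles, 2025). These proofs must compute a dual problem and rule out a duality gap. Neither task arises above.

**Proofs by first-order conditions.** The shortest complete proof that we can assemble from earlier work has three steps. The first two appear in Kato (2026a, Appendix J.2; 2026b, Section 2.3), and the third is the textbook sufficiency argument for KKT conditions.

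1. Express the risk through the conjugate $g^*$, and use the theorem that $g^*$ is differentiable with derivative $(\partial g)^{-1}$ (see Rockafellar, 1970, Section 26).
2. Apply the first-order condition for a smooth function plus a nonsmooth penalty. Compute the subdifferential of $|\cdot|^a$ for $a=1$ and for $a>1$. This gives balance and the signs of the imbalances.
3. Combine those signs with the tangent inequality (3) to obtain optimality.

Our proof keeps the inequality in step 3 and replaces steps 1 and 2 by the substitution $w=w_\beta$ and a one-sided limit. A reader who takes steps 1 and 2 as known can also write (i) in a few lines. The saving is that these results no longer have to be proved or cited.

One can replace step 1 by the chain rule if the link is differentiable, but this weakens the theorem. For example, $g(\alpha)=\alpha^4/4$ satisfies the assumptions, and its compatible model $\alpha_\beta=u^{1/3}$ is not differentiable at $u=0$.

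## 4 Automatic Neyman Orthogonalization

We now recover the main application of balancing. Write $\widehat\alpha=\alpha_{\widehat\beta}$, $\widehat\theta=\frac1n\sum_i\widehat\alpha(X_i)Y_i$, and $\varepsilon=Y-\gamma_0(X)$.

**Corollary 4.1.** *Under the conditions of Theorem 3.1, if $\gamma_0=\sum_j\rho_jh_j$, then*

$$
\left|\widehat\theta-\frac1n\sum_{i=1}^n\Big(m(W_i,\gamma_0)+\widehat\alpha(X_i)\varepsilon_i\Big)\right|\le\sum_{j=1}^p|\rho_j|\,\delta_j .
$$

*Proof.* The difference inside the absolute value equals $\rho^\top\Delta(\widehat w)$. Apply Theorem 3.1(i). $\square$

For $\lambda=0$, this is the identity in Theorem 6.1 of Kato (2026a), and the deduction is the same as there.

**Remark (Efficiency).** The passage to efficiency is standard, and we claim no simplification of it. Suppose that the data are i.i.d., $\lambda=0$, $\mathbb E[\varepsilon^2\mid X]$ is bounded, $\|\widehat\alpha-\alpha_0\|_2=o_p(1)$, and $\widehat\alpha\varepsilon$ lies in a fixed Donsker class. Corollary 4.1 gives

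$$
\sqrt n(\widehat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\Big(m(W_i,\gamma_0)+\alpha_0(X_i)\varepsilon_i-\theta_0\Big)+\mathbb G_n\big((\widehat\alpha-\alpha_0)\varepsilon\big),
$$

where $\mathbb G_n$ is the empirical process and we used $\mathbb E[\varepsilon\mid X]=0$. Lemma 19.24 of van der Vaart (1998) states that $\mathbb G_n(\widehat f-f_0)=o_p(1)$ whenever $\widehat f$ lies in a Donsker class, $f_0\in L_2$, and $\|\widehat f-f_0\|_2=o_p(1)$. It applies to $\widehat f=\widehat\alpha\varepsilon$ and $f_0=\alpha_0\varepsilon$. Hence $\widehat\theta$ is asymptotically linear with the Neyman orthogonal score as its influence function.

## 5 Conclusion

Both parts of the automatic covariate balancing theorem follow from the tangent inequality at the fitted weights. Moving one coefficient bounds the corresponding imbalance. Shrinking all coefficients together shows that no other balanced weights have a smaller loss. Beyond this inequality, the proof needs only the continuity of the link and the derivative of a power.

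## A Related Work

### A.1 Covariate Balancing

**Calibration and tailored losses.** The correspondence between a dispersion measure and a link already appears in survey calibration (Deville & Särndal, 1992). Zhao (2019) designs propensity score losses whose first-order conditions are balance equations, and studies their $\ell_a$-penalized versions by duality. This is the closest predecessor of Theorem 3.1. Tan (2020) and Sverdrup & Hastie (2026) develop the lasso case.

**General dispersion measures.** Wang & Zubizarreta (2020, Theorem 1) identify the dual of a box-constrained balancing problem as an $\ell_1$-penalized fit. Ben-Michael et al. (2021, Section 9) allow general imbalance measures and interpret the dual loss as a Bregman divergence. Bruns-Smith et al. (2025) study the quadratic case and its relation to linear regression.

### A.2 Maximum Entropy and Density Ratio Estimation

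Altun & Smola (2006) and Dudík et al. (2007) relate relaxed moment constraints to penalized estimation through convex duality. Sugiyama et al. (2012) fit density ratios under Bregman divergences. Hines & Miles (2025, Appendix G) show that Bregman–Riesz regression and balancing form a Fenchel dual pair. Such duality results can also address the existence of solutions. Theorem 3.1, like the original theorem, starts from a given minimizer.

## B Interpretation of the Statement

Kato (2026a) states the optimality conclusion in words. We take its loss to be $G$, as in Appendix B and Sections 4.4 and 4.6 of that paper. If the loss is instead read as the penalized objective $Q$, the conclusion is immediate from (i) and the definition of the estimator. Our statement makes three other points explicit, and the theorem is false without any one of them.

**Compatibility is an identity of functions.** The original hypothesis is displayed at the points $X_i$, but its proof also uses it inside $m$. To see that this is necessary, let $n=p=1$, $\lambda=0$, $g(w)=w^2/2$, $h_1\equiv1$, and $m(W,\gamma)=\gamma(x')$ with $x'\ne X_1$. If $\alpha_\beta(X_1)=\beta$ and $\alpha_\beta(x')=2\beta$, compatibility holds at the sample point. However, $Q(\beta)=\beta^2/2-2\beta$, so $\widehat\beta=2$ and $\Delta_1(\widehat w)=1\neq0$.

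**Tolerances are evaluated at the fitted coefficients.** This matters only when $a\ne1$. Let $n=1$, $p=2$, $a=2$, $\lambda=1$, $g(w)=w^2/2$, $h_1=h_2\equiv1$, and $m(W,\gamma)=\gamma(X)$. Then $\widehat\beta=(1/3,1/3)$ and $G(\widehat w)=2/9$. The coefficient $\beta=(1,-1)$ meets its own tolerances, since $|\Delta_j(w_\beta)|=1=\lambda|\beta_j|$, but it has $G(w_\beta)=0$.

**Competing weights stay on the prescribed branches.** Let $n=2$, $p=1$, $\lambda=0$, $g(w)=|w|\log|w|-|w|$, $h_1\equiv1$, $\alpha_\beta\equiv e^\beta$, and $m(W,\gamma)=\gamma(X)/2$. Then $\widehat w=(1/2,1/2)$. The weights $(3/2,-1/2)$ leave the positive branch and also balance exactly. Their loss is smaller, because $g(3/2)<g(1/2)$ is equivalent to $27/4<e^2$.

## C Extension to Nonconvex Penalties

The original statement does not specify the range of $a$, so we also record the case $0<a<1$. If $\lambda=0$, the exponent plays no role. If $\lambda>0$, the tolerance $\delta_j$ is infinite when $\widehat\beta_j=0$, and the corresponding constraint is absent.

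The derivation of (4) did not use convexity of $R$. For each $j$ with $\widehat\beta_j\ne0$, the directions $v=\pm e_j$ give (i) as before. The direction $v=\widehat\beta$ gives (5), with the sum restricted to these coordinates. Hence both conclusions of Theorem 3.1 hold at every local minimizer for every $a>0$.
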